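# The Liberalism of Implementability: Personal Spheres in Rules That Select Few Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies Nash implementable social choice rules, on the unrestricted domain over a finite outcome set, that select at most $k$ outcomes at every strict preference profile. A player *owns* a set of outcomes if his favourites in it are selected whenever everybody ranks that set above all other outcomes. If the rule selects from every set that everybody ranks first, then all but $O(k^3\log 2k)$ outcomes can be divided into at most $k$ sets, each owned by a single player. If the rule is Pareto efficient, one player owns all but $O(k\log 2k)$ outcomes, which is optimal up to the logarithm. If it is also neutral and there are at least $7k+2$ outcomes, one player owns all but $k-1$ outcomes, which is optimal. None of these bounds depends on the number of players.

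*Keywords:* liberalism, Nash implementation, monotonicity, social choice correspondence, weak dictator.

*JEL codes:* D71, D82.

## 1. Introduction

Muller and Satterthwaite (1977) proved that a single-valued, monotonic and onto social choice rule is dictatorial when there are at least three outcomes and all strict preferences are admissible. Maskin (1999) showed that monotonicity is necessary for Nash implementation. He also showed the way out: with at least three players, many rules that select *sets* of outcomes are implementable. But a rule that selects most outcomes decides very little. So what can be implemented if society must narrow its options down to a short list?

Hermida-Rivera (2025) gives one answer, inspired by Sen's (1970) liberalism. Give each player a pair of outcomes of his own, and select the outcome he prefers from it. With at least three players, this rule is Nash implementable, and it selects one outcome per player at every strict profile. The same is true if the pairs are replaced by arbitrarily large disjoint sets. Thus personal spheres reconcile implementability with short lists.

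This note proves a converse: short lists force personal spheres. Say that a player *owns* a set of outcomes if his favourites in that set are selected whenever everybody ranks the set above all other outcomes. Consider any Nash implementable rule on the unrestricted domain, with $n$ players and $m$ outcomes, that selects at most $k$ outcomes at every strict profile.

Theorem 1 does not assume the Pareto principle. It finds a set of outcomes from which the rule always selects, and which consists of at most $k$ owned sets and $O(k^3\log 2k)$ further outcomes. This set is the whole outcome set if the rule selects from every set that everybody ranks first. Theorem 2 shows that under the Pareto principle, one player owns all but $O(k\log 2k)$ outcomes. Theorem 3 shows that if the rule is also neutral and $m\geqslant 7k+2$, one player owns every set of $m-k+1$ outcomes.

The last two theorems are counterparts of the Muller–Satterthwaite theorem for correspondences. They imply that an anonymous, efficient and Nash implementable rule must sometimes select at least $\min\{n,\,cm/\log m\}$ outcomes, where $c>0$ is an absolute constant. The rule that selects everybody's favourite never needs more than $\min\{n,m\}$ at a strict profile. Hence, up to a logarithm, no anonymous and efficient implementable rule has shorter lists in the worst case than this one.

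Ownership is a positive liberty, and it is conditional on the sphere being at the top of everybody's ranking. It is therefore weaker than Hermida-Rivera's choice liberalism. Section 6 shows that some such condition is unavoidable. It also shows that neither the $k$ spheres of Theorem 1 nor the $k-1$ exceptions of Theorem 3 can be reduced. Whether the logarithm in Theorem 2 is needed is left open.

The closest earlier result is due to Blair and Pollak (1982). They show that under any acyclic Arrovian rule with more outcomes than players, some player has a veto over many pairs. Their bound depends on $n$, and when players outnumber outcomes, only coalitions need have such power (Kelsey, 1985; Le Breton and Truchon, 1995). Here, the bound on the number of selected outcomes replaces the bound on the number of players, and the right obtained covers a whole set of outcomes at once. For two players, efficient implementable rules on the strict domain are dictatorial (Hurwicz and Schmeidler, 1978; Maskin, 1999). Peleg (1998) and Peleg and Winter (2002) ask when implementation respects given rights, whereas this note derives rights from implementability.

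Dictatorship theorems for set-valued rules are also known under various forms of strategy-proofness (Duggan and Schwartz, 2000; Barberà, Dutta and Sen, 2001), including for committees of fixed size (Özyurt and Sanver, 2008; Ianovski and Wilson, 2016). If a monotonic rule selects *exactly* $k$ outcomes at all strict profiles, the uniform lottery over them is strategy-proof, and Gibbard's (1977) theorem applies. An upper bound on the size gives no such structure.

The proofs have three main ingredients. The first is a cyclic profile at which nothing can be selected, in the tradition of Sen (1970) and Blair and Pollak (1982). The second is a halving procedure that builds this profile from few outcomes, using the double-sampling idea of Vapnik and Chervonenkis (1971). The third reduces any number of players to at most $8k$ groups.

Section 2 sets out the environment, Section 3 recalls what is needed about mechanisms, and Section 4 gives the axioms. Section 5 contains the theorems and their proofs, and Section 6 the examples.

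## 2. The Environment

There is a finite player set $N=\{1,\dots,n\}$, with $n\geqslant2$, and a finite non-empty outcome set $\Omega$, with $|\Omega|=m$. Let $\mathcal R$ be the set of all profiles $R=(R_i)_{i\in N}$ of weak orderings over $\Omega$. A profile is *strict* if no player is indifferent between distinct outcomes. Write $C_i(x,R)=\{y\in\Omega\mid xR_iy\}$.

A *social choice rule* is a map $\sigma:\mathcal R\to2^\Omega\setminus\{\emptyset\}$. The outcomes in $\sigma(R)$ are *selected* at $R$.

## 3. Mechanisms

A *mechanism* gives each player a non-empty strategy set and assigns an outcome to each strategy profile. It *Nash implements* $\sigma$ if, at every $R\in\mathcal R$, its pure Nash equilibrium outcomes are exactly $\sigma(R)$.

Every Nash implementable rule is *monotonic* (Maskin, 1999, Theorem 2): if $x\in\sigma(R)$ and $C_i(x,R)\subseteq C_i(x,R')$ for all $i$, then $x\in\sigma(R')$. This is the only consequence of implementability used in Section 5.

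The examples use the following case of Moore and Repullo's (1990) sufficient condition. If $n\geqslant3$, a monotonic rule is Nash implementable provided that:

- **(M1)** any outcome that is best for all players is selected;
- **(M2)** if $x\in\sigma(R)$, and $y$ is $R'_i$-best in $C_i(x,R)$ and $R_j'$-best in $\Omega$ for all $j\neq i$, then $y\in\sigma(R')$.

Both hold under *no-veto power*, that is, if every outcome that is best for at least $n-1$ players is selected.

## 4. The Axioms

Say that a set $B\subseteq\Omega$ is *on top* at $R$ if every player strictly prefers every outcome in $B$ to every outcome outside $B$. The axioms below are imposed only at strict profiles.

**Axiom 1 ($k$-selectivity).** At most $k$ outcomes are selected.

**Axiom 2 (Set unanimity).** If a non-empty set is on top, some outcome in it is selected.

**Axiom 3 (Efficiency).** If all players prefer $x$ to $y$, then $y$ is not selected.

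**Axiom 4 (Neutrality).** Permuting the outcomes in a profile permutes the selected set in the same way.

**Axiom 5 (Anonymity).** Permuting the players does not change the selected set.

Efficiency implies set unanimity. The converse fails: Hermida-Rivera's (2025) rule on $2n$ outcomes is set-unanimous but not efficient.

**Definition.** Player $i$ *owns* $B\subseteq\Omega$ if, at every $R\in\mathcal R$ at which $B$ is on top, all his best outcomes in $B$ are selected. A set owned by some player is a *personal sphere*.

A player who owns $\Omega$ is what is usually called a weak dictator.

## 5. The Theorems

For an integer $k\geqslant1$, let
$$t(k)=48k\lceil\log_2 2k\rceil .$$
The constant has not been optimised.

**Theorem 1.** *Let $\sigma$ be Nash implementable and $k$-selective. Then there is a set $A\subseteq\Omega$ such that:*

1. *$\sigma(R)\cap A\neq\emptyset$ for all $R\in\mathcal R$;*
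2. *at most $k$ disjoint personal spheres cover all but at most $5k^2t(k)$ outcomes of $A$.*

*If $\sigma$ is set-unanimous, this holds with $A=\Omega$.*

**Theorem 2.** *Let $\sigma$ be Nash implementable, $k$-selective and efficient. Then some player owns a set containing all but at most $5t(k)$ outcomes.*

**Theorem 3.** *Let $\sigma$ be Nash implementable, $k$-selective, efficient and neutral, and let $m\geqslant7k+2$. Then some player owns every set of $m-k+1$ outcomes.*

**Corollary.** *Let $\sigma$ be Nash implementable, $k$-selective and anonymous, with $n>k$. Then $m\leqslant k^2+5k^2t(k)$ if $\sigma$ is set-unanimous; $m\leqslant k+5t(k)$ if it is efficient; and $m\leqslant7k+1$ if it is efficient and neutral.*

### 5.1 Preliminaries

From now on, profiles are strict unless stated otherwise, and $t=t(k)$.

Given $x\in\Omega$ and sets $U_i\subseteq\Omega\setminus\{x\}$, say that $x$ *survives* $U=(U_i)_{i\in N}$ if it is selected at a profile where $U_i$ is the set of outcomes that player $i$ ranks above $x$. By monotonicity, the choice of profile is irrelevant, and survival is preserved when the sets $U_i$ shrink.

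A *system* $f$ on a finite set $S$ is any survival relation on $S$ that is preserved when the sets $U_i$ shrink. Given a profile on a subset of $S$, the system *selects* each outcome of that subset that survives the sets ranked above it. The following terms are used throughout.

- The *width* of $f$ is the largest number of outcomes selected at any such profile.
- A profile is *dead* if nothing is selected at it. The profile on the empty set is dead.
- The system is *total* if no profile on $S$ is dead, and *hereditary* if no profile on a non-empty subset of $S$ is dead.
- Given $T\subseteq S$ and sets $V_i\subseteq S\setminus T$, the *shift* of $f$ by $(V_i)_{i\in N}$ is the system on $T$ in which $x$ survives $U$ if it survives $(U_i\cup V_i)_{i\in N}$ in $f$. If every $V_i$ equals $V$, this is the shift by $V$.
- A coalition $G\subseteq N$ *secures* $x$ in $B\ni x$ if $x$ survives the sets $U_i=\emptyset$ for $i\in G$ and $U_i=B\setminus\{x\}$ for $i\notin G$. This is preserved when $B$ shrinks.
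- Player $i$ *owns* $B$ if $\{i\}$ secures every $x\in B$ in $B$.

A monotonic $k$-selective rule defines a total system of width at most $k$, which is hereditary if the rule is set-unanimous. The two notions of ownership agree. Indeed, a profile with ties has a strict refinement in which any given best outcome of player $i$ comes first for him, and by monotonicity whatever is selected at the refinement is selected at the original profile. Finally, shifting does not increase the width, and a set owned in a shift is owned in $f$.

A *veto list* in $S$ is a sequence $(y_1,G_1),\dots,(y_s,G_s)$ of distinct outcomes labelled by coalitions, such that $G_\tau$ does not secure $y_\tau$ in $S\setminus\{y_1,\dots,y_{\tau-1}\}$ for any $\tau$. Every subsequence of a veto list is a veto list.

**Lemma 1.** *Let $f$ be a system on $S$ of width at most $k$.*

*(a) If $s$ disjoint coalitions secure $s$ distinct outcomes in a common set $B$, one each, then $s\leqslant k$.*

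*(b) Given a veto list, consider a profile on $S$ in which, for every $\tau$, the players outside $G_\tau$ rank $y_\tau$ below all of $S\setminus\{y_1,\dots,y_\tau\}$. Then no $y_\tau$ is selected.*

*(c) There is a set $Z\subseteq S$ that has a dead profile, such that the shift of $f$ by $Z$ is hereditary on $S\setminus Z$.*

*(d) Call some coalitions strong, and suppose that at most $\nu$ non-empty strong coalitions can be pairwise disjoint. Then $N$ has a partition into at most $2\nu+1$ cells, each of which is a single player or is not strong.*

*Proof.* For (a), take a profile on $B$ in which each coalition ranks its own outcome first. All $s$ outcomes are selected. Part (b) follows from the definitions.

For (c), let $Z$ be a maximal set with a dead profile. If a non-empty set outside $Z$ had a dead profile in the shift, placing it below the dead profile on $Z$ would contradict maximality.

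For (d), go through the players in order, ending the current run as soon as it becomes strong. At most $\nu$ runs are ended. Split the last player off each of them, and discard empty sets. ∎

### 5.2 Three Lemmas

A *block* is a non-empty set of outcomes with a fixed internal order. Let $\mathcal H$ be a family of disjoint blocks in $S$, with union $Y$. Call $\mathcal H$ *dominant* if every $H\in\mathcal H$ satisfies:

- **(D1)** no $y\in Y\setminus H$ survives $(H,\dots,H)$;
- **(D2)** $S\setminus Y$ has a dead profile in the shift by $H$.

Under efficiency, the family of all singletons is dominant.

Let $G_1,\dots,G_r$ be a partition of $N$ into *cells*, with indices taken modulo $r$. Write $l\succ_i j$ if $l$ comes before $j$ in the sequence $i,i-1,\dots,i+1$.

Fix a cell $j$, a block $H$, and sets $E$, $Q$ and $V=(V_l)_l$. Say that $H$ *passes* $(E,Q,V)$ for $j$ if some $x\in H$ survives the following sets. Every player has above $x$ its predecessors in $H$. In addition,

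- the players in $G_j$ have $E$ above $x$;
- the players in $G_i$, for $i\neq j$, have $Q\cup\bigcup_{l\succ_i j}V_l$ above $x$.

Otherwise $H$ *fails*. The test does not involve $V_j$, and failure is preserved when the sets grow.

**Lemma 2 (Cycle).** *Let $\mathcal H$ be dominant. Let $E_j,H_j,Q_j,W_j$, for $j=1,\dots,r$, be pairwise disjoint subsets of $Y$ with $H_j\in\mathcal H$, and write $W=(W_l)_l$. Suppose that:*

1. *the outcomes of $\bigcup_jE_j$, with those of $E_j$ labelled by $G_j$, form a veto list in some order;*
2. *for every $j$, the block $H_j$ fails $(E_j,Q_j,W)$ for $j$.*

*Then $f$ is not total.*

*Proof.* Let $Y'$ be the part of $Y$ outside all the named sets. Let each player in $G_i$ rank, from best to worst,
$$E_i,\ H_i,\ W_i,\quad Q_{i-1},\ H_{i-1},\ W_{i-1},\quad\dots,\quad Q_{i+1},\ H_{i+1},\ W_{i+1},\quad Q_i,\ Y',\ S\setminus Y,\ \bigcup_{j\neq i}E_j .$$
Each $H_j$ is ranked in its internal order. The set $S\setminus Y$ is ranked as in the dead profile that (D2) gives for $H_1$. The last set is ranked in the reverse order of the veto list. All other sets are ranked arbitrarily.

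Everybody ranks $H_j$ above $W_j$, $H_{j+1}$ above $Q_j$, and $H_1$ above $Y'$ and $S\setminus Y$. By (D1) and (D2), nothing in $W_j$, $Q_j$, $Y'$ or $S\setminus Y$ is selected. By Lemma 1(b), nothing in $E_j$ is selected.

Finally, $G_j$ ranks $E_j$ above $H_j$, and every other cell $G_i$ ranks above $H_j$ both $Q_j$ and all $W_l$ with $l\succ_i j$. Since $H_j$ fails, nothing in it is selected. Hence the profile is dead. ∎

Failing blocks are found as follows. Give each cell $j$ a possibly empty sequence of blocks $L_{j,1},L_{j,2},\dots$, called *rungs*, all of them disjoint. Let $L_j$ be their union, and let $L_{j,<a}$ and $L_{j,>a}$ be the unions of the rungs before and after $L_{j,a}$.

The *ladder profile* on $\bigcup_jL_j$ is defined as follows. A player in $G_i$ ranks the sets $L_j$ according to $\succ_i$. He ranks the rungs of $L_i$ by increasing index, and those of every other $L_j$ by decreasing index. Each rung is ranked in its internal order. Writing $L=(L_l)_l$,
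$$L_{j,a}\text{ contains a selected outcome}\iff L_{j,a}\text{ passes }(L_{j,<a},L_{j,>a},L)\text{ for }j. \tag{1}$$

A *supply* is a procedure that answers any $t$ successive requests, each naming a cell, with distinct blocks of $\mathcal H$. At every stage, the outcomes supplied so far, labelled by the cells for which they were requested, must form a veto list in some order.

**Lemma 3 (Halving).** *Let $f$ be total and of width at most $k$, and let $\mathcal H$ be dominant. Then no partition of $N$ into $r\leqslant8k$ cells has a supply.*

*Proof.* Suppose that there is a supply. The cells will be *settled* in rounds.

Suppose that $\rho\geqslant1$ cells are still unsettled, and let $\ell=\lceil2k/\rho\rceil$. Request $2\ell$ blocks for each unsettled cell $j$, and arrange them in pairs numbered $1,\dots,\ell$. For each pair, toss an independent fair coin. It makes one block of pair $a$ the rung $L_{j,a}$, and the other a *spare*. Let $L'_j$ be the union of the spares of cell $j$ in this round. For settled cells, put $L_j=L_j'=\emptyset$.

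By (1), at most $k$ rungs $L_{j,a}$ pass $(L_{j,<a},L_{j,>a},L)$, whatever the coins show. Now fix $j$ and $a$. Reversing all coins outside cell $j$ leaves the rungs of $j$ unchanged, and exchanges $L_l$ with $L_l'$ for every $l\neq j$. So $L_{j,a}$ passes $(L_{j,<a},L_{j,>a},L')$ with the same probability as it passes $(L_{j,<a},L_{j,>a},L)$. Therefore the expected number of rungs that pass against $L'$ is at most $k$. Fix coin tosses for which that number is at most $k$.

Then at most $k/\ell\leqslant\rho/2$ unsettled cells have all their rungs passing against $L'$. Settle each of the others by choosing a failing rung $L_{j,a}$ and setting
$$E_j=L_{j,<a},\qquad H_j=L_{j,a},\qquad Q_j=L_{j,>a}.$$

Each round at least halves $\rho$, so all cells are settled within $1+\log_2r\leqslant4+\log_2k$ rounds. A round makes $2\rho\ell\leqslant4k+2\rho$ requests. The total number of requests is thus at most
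$$4k(4+\log_2k)+4r\leqslant4k\log_2k+48k\leqslant t,$$
so all of them are answered.

Let $W_j$ be the union of the spares of cell $j$ over all rounds. Failure is preserved when sets grow, so each $H_j$ fails $(E_j,Q_j,W)$. The outcomes of the sets $E_j$ form a subsequence of a veto list. By Lemma 2, $f$ is not total, which is a contradiction. ∎

The next lemma removes the dependence on $n$.

**Lemma 4 (Grouping).** *Let $f$ be a system on $S$ of width at most $k$, and let $\mathcal Z$ be a family of $4t$ disjoint blocks in $S$. Then there are a partition of $N$ into at most $8k$ cells and a set $Z'\subseteq\bigcup\mathcal Z$ with the following property. For every cell $G$ with at least two players, there are $t$ blocks of $\mathcal Z$ contained in $Z'$ such that $G$ secures no outcome $x$ of these blocks in $(S\setminus Z')\cup\{x\}$.*

*Proof.* Let $S_0=S\setminus\bigcup\mathcal Z$. For $H\in\mathcal Z$ and $\mathcal K\subseteq\mathcal Z$, say that $G$ *holds $H$ against $\mathcal K$* if it secures some $x\in H$ in
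$$S_0\cup\{x\}\cup\bigcup(\mathcal K\setminus\{H\}).$$
This is preserved when $\mathcal K$ shrinks.

Draw $\mathcal K$ uniformly among the subfamilies of size $4k$, and then draw $H$ uniformly from $\mathcal K$. Call $G$ *strong* if it holds $H$ against $\mathcal K$ with probability greater than $1/4$.

There are no $4k$ disjoint strong coalitions. Otherwise, give them $4k$ distinct blocks at random, and let $\mathcal K$ consist of these blocks. In expectation, more than $k$ of the coalitions hold their block against $\mathcal K$, so this happens for some draw. It contradicts Lemma 1(a), applied to the set of the secured outcomes. By Lemma 1(d), $N$ has a partition into at most $8k$ cells, each a single player or not strong.

Let $G$ be a cell that is not strong. Let $q(G,H)$ be the probability that $G$ holds $H$ against $\mathcal K$, conditional on $H\in\mathcal K$. Its average over $H\in\mathcal Z$ is at most $1/4$. Hence at least $2t$ blocks satisfy $q(G,H)\leqslant1/2$; call them *weak for $G$*. Without the conditioning, $\mathcal K\setminus\{H\}$ can be coupled to contain a uniform subfamily of $\mathcal Z\setminus\{H\}$ of size $4k-1$. So $G$ holds a weak block against an unconditioned $\mathcal K$ with probability at most $1/2$.

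Let $\Lambda=\lceil\log_22k\rceil$, and let $\mathcal K^*$ be the union of $12\Lambda$ independent copies of $\mathcal K$. It contains at most $48k\Lambda=t$ blocks. A cell holds a given weak block against $\mathcal K^*$ with probability at most $2^{-12\Lambda}$. The number of pairs consisting of a cell and a block is at most
$$8k\cdot4t=1536k^2\Lambda<2^{11+3(\Lambda-1)}<2^{12\Lambda}.$$
So for some $\mathcal K^*$, none of these cells holds any of its weak blocks against $\mathcal K^*$. Take $Z'=\bigcup(\mathcal Z\setminus\mathcal K^*)$. Each such cell has at least $t$ weak blocks outside $\mathcal K^*$, and these are as required. ∎

### 5.3 Proof of Theorem 1

The main step is the following statement.

**Statement.** *If $f$ is a hereditary system on a non-empty set $S$, of width at most $k$, then at most $k$ disjoint owned sets cover all but at most $5k^2t(k)$ outcomes of $S$.*

The proof is by induction on $k$. Choose $x_1,x_2,\dots$ successively, so that no single player secures $x_\tau$ in $S\setminus\{x_1,\dots,x_{\tau-1}\}$. Stop when this is impossible, or when $5k^2t$ outcomes have been chosen. Let $X$ be the set of chosen outcomes. However they are labelled by single players, they form a veto list.

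**Claim 1.** *If $|X|<5k^2t$, the Statement holds for $f$.*

Let $S'=S\setminus X$. Join player $i$ to outcome $x\in S'$ if $\{i\}$ secures $x$ in $S'$. Every outcome of $S'$ is joined to some player, since the process stopped early. By Lemma 1(a), this bipartite graph has no matching of size $k+1$.

By König's theorem, there are $a$ players and $b$ outcomes, with $a+b\leqslant k$, that meet every edge. Make each of these $b$ outcomes a singleton set, which is owned because $f$ is hereditary. Assign every other outcome of $S'$ to one of the $a$ players to whom it is joined. Each of these players owns the set assigned to him. This divides $S'$ into at most $k$ owned sets and proves Claim 1.

From now on, let $|X|=5k^2t$.

**Claim 2.** *There is a family $\mathcal H$ of $5t$ disjoint blocks in $X$, each of size at most $k$, that satisfies (D1).*

A *chain* is a sequence of distinct outcomes that are all selected when everybody ranks them in that order. Every single outcome is a chain, and no chain is longer than $k$.

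Remove a longest chain from $X$, then a longest chain from what remains, and so on. This yields at least $5kt$ chains, with non-increasing lengths in $\{1,\dots,k\}$. So $5t$ consecutive ones have the same length. Let them form $\mathcal H$, with union $Y$.

The first of them was a longest chain in a set containing $Y$. So each $H\in\mathcal H$ is a longest chain in $Y$. If some $y\in Y\setminus H$ survived $(H,\dots,H)$, it would extend $H$. This proves Claim 2.

**Claim 3.** *Some $H\in\mathcal H$ violates (D2).*

Suppose not, so that $\mathcal H$ is dominant. Split it into a family $\mathcal H_1$ of $t$ blocks and a family $\mathcal Z$ of $4t$ blocks. Apply Lemma 4 to $\mathcal Z$ and the restriction of $f$ to $S\setminus\bigcup\mathcal H_1$.

Answer a request for a one-player cell with an unused block of $\mathcal H_1$. Answer a request for a larger cell with an unused block among the $t$ that Lemma 4 gives it. List first the supplied outcomes from $\mathcal H_1$, in the order of $X$, and then the other supplied outcomes in any order.

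The first part is a veto list by the choice of $X$. Each later outcome $x$ is preceded only by outcomes of $\bigcup\mathcal H_1\cup Z'$, so by Lemma 4 its cell does not secure it in the set that remains. This is therefore a supply, which contradicts Lemma 3. Claim 3 follows.

**Claim 4.** *If $|X|=5k^2t$, the Statement holds for $f$.*

Take $H$ from Claim 3. Apply Lemma 1(c) to the shift of $f$ by $H$ on $S\setminus Y$, obtaining a set $Z$. Since $S\setminus Y$ has no dead profile in that shift, the set $T=S\setminus(Y\cup Z)$ is non-empty.

Let $f_1$ be the restriction of $f$ to $H\cup Z$, and let $f_2$ be the shift of $f$ by $H\cup Z$ on $T$. Both are hereditary, so their widths $k_1$ and $k_2$ are at least one. Placing a profile on $T$ below a profile on $H\cup Z$ shows that $k_1+k_2\leqslant k$. In particular, this case cannot arise when $k=1$.

Apply the induction hypothesis to $f_1$ and $f_2$. It gives at most $k$ disjoint sets, all owned in $f$. The number of outcomes that they miss is at most
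$$5t\,(k_1^2+k_2^2)+|Y|\leqslant5t\big((k-1)^2+1+k\big)\leqslant5k^2t .$$
This proves Claim 4 and the Statement.

To finish, apply Lemma 1(c) to the system of $\sigma$, and let $A=\Omega\setminus Z$. The set $A$ is non-empty because the system is total, and $A=\Omega$ if $\sigma$ is set-unanimous. The Statement, applied to the shift by $Z$, gives the personal spheres.

Given any $R\in\mathcal R$, take a strict refinement of it. The shift selects some $x\in A$ at the restriction of this refinement to $A$. By monotonicity, $x\in\sigma(R)$. ∎

### 5.4 Proof of Theorem 2

Suppose that no player owns a set containing all but at most $5t$ outcomes. Then $m>5t$. Let $\mathcal H$ be the family of all singletons, which is dominant. Choose any set $Z$ of $4t$ outcomes, and apply Lemma 4 to its singletons.

Answer a request for a cell with at least two players by an unused outcome among the $t$ that Lemma 4 gives it.

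To answer a request for a cell $\{i\}$, let $D$ consist of $Z$ and all outcomes previously supplied to one-player cells. Since $|D|<5t$, player $i$ does not own $\Omega\setminus D$. So there is an outcome $x\in\Omega\setminus D$ that he does not secure in $\Omega\setminus D$. Supply $x$.

List first the outcomes supplied to the larger cells, in any order, and then those supplied to one-player cells, in the order of supply. This is a veto list. Hence there is a supply, which contradicts Lemma 3. ∎

### 5.5 Proof of Theorem 3

In a neutral system, whether a coalition secures $x$ in $B$ depends only on the coalition and on $|B|$. Suppose that the theorem fails. Then no single player secures any outcome in any set of at least $m-k+1$ outcomes. So any $k$ or fewer distinct outcomes, labelled by single players, form a veto list.

**Claim 5.** *There is a total, efficient and neutral system $g$, of width at most $k$, on a set $S$ of at least $6k+2$ outcomes, in which no single player owns $k+1$ outcomes.*

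Fix distinct outcomes $x_0,\dots,x_k$. Suppose that players $i_0,\dots,i_{s-1}$ have been chosen, where $0\leqslant s\leqslant k$. Let
$$V_i^s=\{x_\tau\mid\tau<s,\ i_\tau=i\},\qquad S_s=\Omega\setminus\{x_0,\dots,x_{s-1}\},$$
and let $g_s$ be the shift by $(V^s_i)_{i\in N}$ on $S_s$. It is efficient and neutral, and its width is at most $k$.

It is also total. Given a profile on $S_s$, let each player $i$ put $V_i^s$ above it, and the remaining $x_\tau$ with $\tau<s$ below it, by decreasing index. By Lemma 1(b), any outcome that $\sigma$ selects lies in $S_s$, and hence is selected by $g_s$.

If no player owns $k+1$ outcomes in $g_s$, take $g=g_s$. Otherwise let $i_s$ be a player who does. By neutrality, he owns every subset of $S_s$ with at most $k+1$ outcomes.

Suppose that $i_0,\dots,i_k$ all get chosen. Consider the profile on $\{x_0,\dots,x_k\}$ in which player $i$ ranks first the $x_\tau$ with $i_\tau=i$, by increasing index, and then the others, by decreasing index. Above $x_s$, player $i_s$ ranks exactly $V^s_{i_s}$. Every other player $i$ ranks above $x_s$ a subset of $V_i^s\cup\{x_{s+1},\dots,x_k\}$. Since $i_s$ owns $\{x_s,\dots,x_k\}$ in $g_s$, the outcome $x_s$ is selected. So $k+1$ outcomes are selected, which is impossible. This proves Claim 5.

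From now on, work in $g$. Call a coalition strong if it secures outcomes in sets of size $k+1$. By Lemma 1(a), at most $k$ strong coalitions are pairwise disjoint, and by Claim 5 no single player is strong. So Lemma 1(d) gives a partition of $N$ into $r\leqslant2k+1$ cells, none of them strong. Consequently, any $k$ or fewer distinct outcomes of $S$, labelled by cells, form a veto list.

For $b\in\{0,\dots,k+1\}^r$ with $\sum_jb_j\leqslant|S|$, consider a ladder profile in which cell $j$ has $b_j$ singleton rungs. By neutrality, the choice of outcomes is irrelevant. Call cell $j$ *good at $b$* if $b_j=0$, or if $\sum_lb_l\leqslant|S|$ and all of $L_j$ is selected at this profile.

**Claim 6.** *There is $b\in\{0,\dots,k\}^r$ such that every cell is good at $b$ and no cell is good at $b+(1,\dots,1)$.*

Deleting outcomes from a ladder profile leaves a ladder profile, and the remaining selected outcomes stay selected. So a cell that is good at $b$ is good at every $b'\leqslant b$. Cell $j$ is good when $b_j=0$, and is not good when $b_j=k+1$.

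Put $h_j(b)=1$ if $j$ is good at $b$, and $h_j(b)=-1$ otherwise. Extend $h_j$ to $[0,k+1]^r$ by multilinear interpolation on each unit cube. The Poincaré–Miranda theorem (Kulpa, 1997) states that continuous functions $h_1,\dots,h_r$ on a box have a common zero if each $h_j$ is positive on the lower $j$-th face and negative on the upper one.

Let $b$ be the lowest vertex of a unit cube containing such a zero. Each cell is good at some vertex of this cube and not good at another. Hence each is good at the lowest vertex and not at the highest. This proves Claim 6.

Since all cells are good at $b$, the width bound gives $\sum_jb_j\leqslant k$. Therefore
$$2\sum_j(b_j+1)\leqslant2(k+r)\leqslant6k+2\leqslant|S|.$$
So there are pairwise disjoint sets $L_j,W_j\subseteq S$ with $|L_j|=|W_j|=b_j+1$. Regard the outcomes of $L_j$ as singleton rungs.

No cell is good at $b+(1,\dots,1)$. By (1), each cell $j$ has a rung $H_j=L_{j,a}$ that fails $(E_j,Q_j,L)$, where $E_j=L_{j,<a}$ and $Q_j=L_{j,>a}$. Exchange $L_l$ with $W_l$ for all $l\neq j$. By neutrality, $H_j$ also fails $(E_j,Q_j,W)$.

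The sets $E_j$ contain at most $\sum_jb_j\leqslant k$ outcomes in total, so they form a veto list. By Lemma 2, applied to the dominant family of singletons, $g$ is not total. This contradicts Claim 5. ∎

### 5.6 Proof of the Corollary

Under anonymity, a set owned by one player is owned by all. Since $n>k$, Lemma 1(a) shows that no personal sphere has more than $k$ outcomes. The three bounds now follow from Theorems 1, 2 and 3. ∎

## 6. Examples

The examples show which parts of the theorems cannot be improved. All the rules below are defined on $\mathcal R$ and are monotonic.

### 6.1 Many Spheres

Let $n=k\geqslant3$. Divide $\Omega$ into sets $\Omega_1,\dots,\Omega_k$ of size $s$, and select each player $i$'s best outcomes in $\Omega_i$. For $s=2$, this is the rule of Hermida-Rivera (2025). It is $k$-selective and set-unanimous.

His mechanism implements it for every $s$. Each player $i$ names a player and an outcome of $\Omega_i$. If at least $n-1$ players name the same player, that player's outcome is chosen; otherwise player 1's is.

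A set owned by player $i$ contains at most one outcome of each $\Omega_j$ with $j\neq i$. So $k-1$ personal spheres always miss at least $s-k+1$ outcomes, and $s$ is arbitrary. Hence Theorem 1 needs $k$ spheres, and efficiency cannot be replaced by set unanimity in Theorem 2.

### 6.2 A Proposer and a Censor

Let $n\geqslant3$, $k\geqslant2$ and $m\geqslant2k-1$. Select $x$ if all three of the following hold:

- player 1 strictly prefers at most $k-1$ outcomes to $x$;
- player 2 strictly prefers at most $m-k$ outcomes to $x$;
- no outcome is strictly preferred to $x$ by everybody.

At a strict profile, player 1 proposes his top $k$ outcomes, player 2 strikes out his own bottom $k-1$, and dominated outcomes are dropped. Some outcome meets the first two conditions by counting, and any outcome that dominates it meets them too. So the rule has non-empty values. It is $k$-selective, efficient and neutral.

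If $x\in\sigma(R)$, then $|C_1(x,R)|\geqslant m-k+1$ and $|C_2(x,R)|\geqslant k$. This gives (M2), and (M1) is clear. So the rule is Nash implementable.

Player 1 owns no set of more than $m-k+1$ outcomes, and nobody else owns a set of more than $k$. Hence the number $k-1$ in Theorem 3 is optimal, and Theorem 2 is optimal up to a factor $O(\log 2k)$. Moreover, an outcome is never selected when all players but one rank it strictly last. So no player has an unconditional right to any outcome, and ownership has to be a conditional notion.

### 6.3 Nomination by Two Players

Let $m=2k$ and $n=2k+1$. Select every outcome that is best for at least two players. This rule has non-empty values and satisfies no-veto power, so it is Nash implementable. It is $k$-selective, efficient, neutral and anonymous.

No player owns two outcomes. So Theorem 3 fails for $m=2k$, and the least threshold for which it holds lies between $2k+1$ and $7k+2$.

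### 6.4 A Status Quo

Let $n=3$, and fix an outcome $w$. Select $w$ together with every outcome that is best for at least two players. This rule is $2$-selective and satisfies no-veto power, so it is Nash implementable.

No player owns two outcomes, however large $\Omega$ is. The rule is not set-unanimous when $m\geqslant4$, and Theorem 1 holds with $A=\{w\}$. Hence, without set unanimity, the set $A$ cannot in general be taken to be $\Omega$.
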